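# A Short Proof of Identification with Remotely Sensed Outcomes

Claude

*Autonomous unpublished manuscript*

**Abstract**

When an experiment records a satellite image but not the outcome behind it, the treatment effect can be recovered with a second sample that links images to outcomes. Rambachan, Singh, and Viviano establish this through a conditional moment equation, which they derive by applying Bayes' rule to a mixture formula for the density of the image. This paper gives a shorter proof that needs no formula for the distribution of the image. The residual in the equation has mean zero and is uncorrelated with the binary outcome, so it has mean zero given the outcome. Once the outcome is known, the image carries no further information about the residual. The same reasoning covers direct effects of the treatment on the image, as well as discrete and continuous outcomes.

**Keywords:** Causal inference, conditional moments, data fusion, label shift.

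## 1 Introduction

Many experiments in development and environmental economics cannot afford to survey the outcome they are designed to change. They record a remotely sensed variable (RSV), such as a satellite image, and rely on an observational sample to connect the RSV to the outcome. Rambachan et al. (2025) show how to combine the two samples when the outcome generates the RSV in the same way in both. Their main result, Theorem 1, concerns a residual: a treatment contrast, minus the treatment effect times an outcome contrast. It states that this residual has mean zero given the RSV and the covariates. The question studied here is how little is needed to prove it.

The original proof goes through the distribution of the RSV. It writes the density of the RSV in each treatment arm as a mixture and replaces the components with their observational counterparts. It then inverts four densities by Bayes' rule, cancels a marginal density, and subtracts one arm from the other. None of these densities appears in the conclusion.

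The main contribution of this paper is a proof that omits all of these steps. The idea is to condition on the *outcome* first, even though it is missing in the experiment. Two unconditional means show that the residual has mean zero given the outcome, and neither mean involves the RSV. One chain of iterated expectations then gives the theorem. The complete argument is Appendix A.1, and it uses no lemma.

The secondary contribution is to obtain the versions with direct effects, discrete outcomes, and continuous outcomes from a single statement, with an equally short proof.

### 1.1 Related Work

Earlier arguments fall into two groups: (i) those that expand the distribution of the measurement as a mixture, and (ii) those that reweight by the probability of selection given the outcome.

The model and the identification formulas are due to Rambachan et al. (2025), whose proof is in the first group. Their revised draft (Rambachan et al., 2026) states Theorem 1 for finitely many outcome values and again proceeds through a mixture lemma and Bayes' rule. Mixture arguments also underlie the correction of prevalence for misclassification (Gart and Buck, 1966) and the literature on label shift (Lipton et al., 2018; Vaz et al., 2019; Tian et al., 2023). In particular, Vaz et al. (2019) derive a ratio formula for one unlabeled population by integrating the mixture against a test function. Adapting their argument is the shortest earlier route to Theorem 1 that I know. Remark 1 compares it with the present one.

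The second group is the literature on nonignorable missing data. D'Haultfœuille (2010) assumes that a response indicator $M$ is independent of an instrument $Z$ given the outcome $Y$, and obtains $\mathbb{E}\{M/\Pr(M=1\mid Y)-1\mid Z\}=0$. Li et al. (2021, equation 1) give a version in terms of selection odds. The device of passing from mean zero given the outcome to mean zero given a proxy belongs to this literature, and I borrow it. There, the first property holds by construction. What this paper adds is the observation that the residual of Rambachan et al. (2025) already has this property, and that it can be checked without computing any probability of selection given the outcome.

## 2 Model and Assumptions

### 2.1 Goal: A Treatment Effect from Two Samples

A unit has a sample indicator $S\in\{e,o\}$, covariates $X$, a treatment $D\in\{0,1\}$, potential outcomes $Y(0)$ and $Y(1)$, a realized outcome $Y$, and an RSV $R$. The experimental sample ($S=e$) reveals $(X,D,R)$. The observational sample ($S=o$) reveals $(X,Y,R)$ and possibly $D$. The RSV may take values in any measurable space. Outcomes take values in $\{0,1\}$, except in Section 3.2.

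**Definition 1** (Target parameter). The treatment effect at the covariate value $x$ is
$$\theta(x):=\mathbb{E}\{Y(1)-Y(0)\mid S=e,X=x\}.$$

Averaging $\theta(X)$ over the experimental sample gives the average treatment effect.

### 2.2 Main Assumption: Stable Sensing

**Assumption 1** (Randomized experiment).

i. Consistency: $Y=Y(D)$ when $S=e$.

ii. Randomization: $D\perp\!\!\!\perp\{Y(0),Y(1)\}\mid X,S=e$.

iii. Both arms occur: $\Pr(D=d,S=e\mid X)>0$ for $d\in\{0,1\}$.

**Assumption 2** (Stable sensing).

i. Stability: $S\perp\!\!\!\perp R\mid X,D,Y$.

ii. Both outcomes occur: $\Pr(Y=y,S=o\mid X)>0$ for $y\in\{0,1\}$.

**Assumption 3** (Role of the treatment). One of the following holds.

i. Complete cases: $\Pr(D=d,S=o\mid X)>0$ for $d\in\{0,1\}$.

ii. No direct effect: $D\perp\!\!\!\perp R\mid X,Y$.

These conditions are implied by Assumptions 1–3 of Rambachan et al. (2025). The independence conditions are identical. Their overlap, common support, and two-sample conditions bound the probabilities above away from zero. Their coverage condition, a lower bound on the density of $R$, is not needed, nor is any condition on the size of the support of $R$.

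Conditions given $X$ are read as properties of the law given $X=x$. The results below hold at every $x$ at which the assumptions hold. If the assumptions are imposed for almost every $x$, the results hold for almost every $x$.

Stability and no direct effect are used only through the usual meaning of conditional independence: if $A\perp\!\!\!\perp R\mid C$, then $\mathbb{E}\{g(A,C)\mid C,R\}=\mathbb{E}\{g(A,C)\mid C\}$ whenever $g(A,C)$ is integrable. Here $A$ is always binary, so this amounts to multiplying $\Pr(A=a\mid C,R)=\Pr(A=a\mid C)$ by $g(a,C)$ and summing over $a$.

## 3 Main Result: Identification by Conditioning on the Outcome

### 3.1 The Formula Follows from Two Means

Define the treatment contrast and the outcome contrast by
$$
\begin{aligned}
\Delta^e(x)&:=\frac{1\{D=1,S=e\}}{\Pr(D=1,S=e\mid X=x)}-\frac{1\{D=0,S=e\}}{\Pr(D=0,S=e\mid X=x)},\\
\Delta^o(x)&:=\frac{1\{Y=1,S=o\}}{\Pr(Y=1,S=o\mid X=x)}-\frac{1\{Y=0,S=o\}}{\Pr(Y=0,S=o\mid X=x)}.
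\end{aligned}
$$

**Theorem 1** (Rambachan et al., 2025, Theorem 1). Under Assumptions 1, 2, and 3(ii), for each covariate value $x$,
$$\mathbb{E}\{\Delta^e(x)-\Delta^o(x)\theta(x)\mid X=x,R\}=0\quad\text{almost surely.}$$

Appendix A.1 proves the stronger statement in which $Y$ is added to the conditioning variables. For intuition, the residual cancels within each group of units that share an outcome. Within such a group, the RSV is unrelated to a unit's sample and treatment, so selecting units by their RSV cannot disturb the cancellation.

**Example 1** (Sixteen fields). Let $Y=1$ mean that a field is not burned, and draw one of sixteen fields at random. Four are treated, of which three have $Y=1$. Four are controls, of which one has $Y=1$. Eight are observational, of which four have $Y=1$. Under Assumption 1, $\theta=1/2$, and every denominator above is $1/4$. The residual equals $4$ on treated fields and $-4$ on controls. On observational fields, it equals $-2$ if $Y=1$ and $2$ if $Y=0$. Its total is $12-4-8=0$ over fields with $Y=1$, and $4-12+8=0$ over fields with $Y=0$. No image enters this calculation. ▲

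The ratio formula of Rambachan et al. (2025, Corollary 1) follows. The same proof also shows when the moment equation has a unique solution.

**Corollary 1** (Ratio formula and relevance). Suppose the conditions of Theorem 1 hold.

i. For any integrable $H(x,R)$ for which the denominator is nonzero,
$$\theta(x)=\frac{\mathbb{E}\{H(x,R)\Delta^e(x)\mid X=x\}}{\mathbb{E}\{H(x,R)\Delta^o(x)\mid X=x\}}.$$

ii. The value $\theta(x)$ is the only solution of the equation in Theorem 1 if and only if $R$ and $Y$ are dependent given $X=x$.

**Remark 1** (Comparison to mixture arguments). Suppress $X$ and write $\epsilon$ for the residual. Following Vaz et al. (2019), one could replace the densities in the original proof with the means of a bounded test function $h(R)$. One would expand the mean in each arm over the outcome values, move the components to the observational sample, subtract the arms, and let $h$ vary. This removes Bayes' rule but keeps the mixture. The identity
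$$\mathbb{E}\{\epsilon h(R)\}=\mathbb{E}\big[\mathbb{E}(\epsilon\mid Y)\,\mathbb{E}\{h(R)\mid Y\}\big]$$
shows why the mixture is unnecessary. A mixture argument carries the second factor through the calculation until it cancels. The present proof checks that the first factor is zero.

### 3.2 The Argument Extends to Direct Effects and General Outcomes

Now let outcomes take values in any measurable space. Fix $x$, take all laws conditional on $X=x$, and suppress $x$. For an event $A$ of positive probability, write $w(A):=1_A/\Pr(A)$. The observational units to be compared with arm $d$ are
$$
O_d:=\begin{cases}\{D=d,S=o\}&\text{under Assumption 3(i)},\\ \{S=o\}&\text{under Assumption 3(ii)}.\end{cases}
$$

**Theorem 2** (Direct effects and general outcomes). Let Assumptions 1, 2(i), and 3 hold, and fix $d\in\{0,1\}$. Suppose that $\Pr(O_d)>0$, and that the law of $Y(d)$ given $S=e$ has a density $\rho_d$ with respect to the law of $Y$ given $O_d$. Then
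$$\epsilon_d:=w(D=d,S=e)-\rho_d(Y)\,w(O_d)$$
satisfies $\mathbb{E}(\epsilon_d\mid R)=0$ almost surely.

The function $\rho_d$ is the importance weight of the label shift literature (Lipton et al., 2018; Tian et al., 2023), and its existence is a common support condition. The next two remarks recover the forms stated by Rambachan et al.

**Remark 2** (Discrete outcomes). Let the outcome values be $y_1,\dots,y_K$, with $\Pr(Y=y_k,O_d)>0$ for each $k$. Put $\mu_k(d):=\Pr\{Y(d)=y_k\mid S=e\}$. Then $\rho_d(y_k)=\mu_k(d)/\Pr(Y=y_k\mid O_d)$. Since the $\mu_k(d)$ sum to one,
$$
\epsilon_d=\{w(D=d,S=e)-w(Y=y_K,O_d)\}-\sum_{k<K}\{w(Y=y_k,O_d)-w(Y=y_K,O_d)\}\,\mu_k(d).
$$
This gives both parts of Theorem E.1 in Rambachan et al. (2025). Their Theorem 2 is the case of Assumption 3(i) with $K=2$ and $(y_1,y_2)=(1,0)$. Under Assumption 3(ii), $\epsilon_1-\epsilon_0$ is the residual in Theorem 1 of Rambachan et al. (2026). The probabilities $\Pr(Y=y_k,O_d)$ are denominators in each of those statements, so their positivity is not an added restriction.

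**Remark 3** (Continuous outcomes). Suppose the outcome has conditional densities. Write $f(y,O_d)$ for the density of $\Pr(Y\in\cdot\,,O_d)$, assumed positive on the outcome support. Then $\rho_d(y)=f_{Y(d)}(y\mid S=e)\Pr(O_d)/f(y,O_d)$, and Theorem 2 reads
$$\frac{\Pr(D=d,S=e\mid R)}{\Pr(D=d,S=e)}=\int\frac{f(y,O_d\mid R)}{f(y,O_d)}\,f_{Y(d)}(y\mid S=e)\,\mathrm{d}y.$$
This is the integral equation in Proposition F.3 of Rambachan et al. (2025).

## 4 Recommendations for Practice

The proof suggests a way to check any proposed moment in this model: test it as though the sensor reported the outcome exactly. Within a covariate stratum, an integrable function of $(S,D,Y)$ has mean zero given every RSV satisfying Assumptions 2(i) and 3(ii) if and only if it has mean zero given $Y$. Sufficiency is equation (1) below. Necessity holds because $R=Y$ satisfies both assumptions. The quality of the actual sensor matters for relevance and precision, but not for the validity of the moment. Rambachan et al. (2025, Section 4) develop estimation and inference from there.

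## A Identification Proofs

Throughout, work under the law given $X=x$ and suppress $x$.

### A.1 Proof of Theorem 1

Let $\epsilon:=\Delta^e-\theta\Delta^o$, a bounded function of $(S,D,Y)$. Each of the four fractions in $\Delta^e$ and $\Delta^o$ has mean one, so $\mathbb{E}(\epsilon)=0$. Moreover,
$$\mathbb{E}(\epsilon Y)=\mathbb{E}(Y\mid D=1,S=e)-\mathbb{E}(Y\mid D=0,S=e)-\theta\,(1-0)=0,$$
because the difference in means equals $\theta$ by Assumption 1. Thus $\epsilon$ is orthogonal to both indicators $Y$ and $1-Y$, that is, $\mathbb{E}(\epsilon\mid Y)=0$. Therefore
$$
\begin{aligned}
\mathbb{E}(\epsilon\mid Y,R)&=\mathbb{E}\{\mathbb{E}(\epsilon\mid D,Y,R)\mid Y,R\}\\
&=\mathbb{E}\{\mathbb{E}(\epsilon\mid D,Y)\mid Y,R\}&&\text{since } S\perp\!\!\!\perp R\mid D,Y\\
&=\mathbb{E}\{\mathbb{E}(\epsilon\mid D,Y)\mid Y\}&&\text{since } D\perp\!\!\!\perp R\mid Y\\
&=\mathbb{E}(\epsilon\mid Y)=0.
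\end{aligned}\tag{1}
$$
Taking the expectation given $R$ yields $\mathbb{E}(\epsilon\mid R)=0$. □

### A.2 Proof of Corollary 1

For (i), Theorem 1 gives $\mathbb{E}\{H(R)\epsilon\}=\mathbb{E}\{H(R)\mathbb{E}(\epsilon\mid R)\}=0$. Solve for $\theta$.

For (ii), let $p:=\Pr(Y=1)$, which lies in $(0,1)$ by Assumption 2(ii). The variable $\eta:=\Delta^o-(Y-p)/\{p(1-p)\}$ satisfies $\mathbb{E}(\eta)=0$ and $\mathbb{E}(\eta Y)=1-1=0$. Hence (1) applies to $\eta$, and $\mathbb{E}(\eta\mid R)=0$. Together with Theorem 1, this gives, for any real $t$,
$$\mathbb{E}(\Delta^e-t\Delta^o\mid R)=(\theta-t)\,\mathbb{E}(\Delta^o\mid R)=(\theta-t)\,\frac{\Pr(Y=1\mid R)-p}{p(1-p)}.$$
For $t\neq\theta$, this vanishes almost surely exactly when $\Pr(Y=1\mid R)=p$ almost surely, that is, when $Y$ and $R$ are independent. □

### A.3 Proof of Theorem 2

Both terms of $\epsilon_d$ are nonnegative with mean one, so $\epsilon_d$ is an integrable function of $(S,D,Y)$. For any measurable set $B$ of outcome values,
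$$\mathbb{E}[\epsilon_d1\{Y\in B\}]=\Pr(Y\in B\mid D=d,S=e)-\Pr\{Y(d)\in B\mid S=e\}=0.\tag{2}$$
The first equality uses the definition of $\rho_d$, and the second uses Assumption 1.

Under Assumption 3(ii), equation (2) says that $\mathbb{E}(\epsilon_d\mid Y)=0$, so (1) gives $\mathbb{E}(\epsilon_d\mid Y,R)=0$.

Under Assumption 3(i), $\epsilon_d$ vanishes when $D\neq d$. Equation (2) therefore gives $\mathbb{E}[\epsilon_d1\{D=d',Y\in B\}]=0$ for both values of $d'$ and every $B$. This says that $\mathbb{E}(\epsilon_d\mid D,Y)=0$, so stability gives $\mathbb{E}(\epsilon_d\mid D,Y,R)=0$.

In either case, taking the expectation given $R$ completes the proof. □
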